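\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{Approximation thresholds for Dirichlet energy partitions of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet partitioning problem asks for a division of a weighted graph into $k$ parts with the least sum of first Dirichlet eigenvalues. We ask how closely this minimum can be approached in polynomial time. Under the Small-Set Expansion Hypothesis, the best approximation ratio is exactly $2$ for $k=2$, where it is attained by the signs of the Fiedler vector, and it is $(\frac12+o(1))\ln k$ for large $k$. The upper bound is unconditional and comes from an asymptotically sharp reverse Ky Fan inequality. The lower bound is given, for every $k$, by the partition energy of Gauss space. We also find, up to lower-order terms, the threshold for the Schr\"odinger relaxation of Osting, White, and Oudet as a function of its parameter.
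\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that the vertices of a weighted graph $G=(V,E)$ are to be grouped into $k$ clusters. Osting, White, and Oudet \cite{OWO} proposed to choose the clusters by solving
\[
\Lambda_k^*=\min_{V=\amalg_{a=1}^kV_a}\ \sum_{a=1}^k\lambda(V_a),
\]
where $\lambda(V_a)$ is the lowest eigenvalue of the graph Laplacian with Dirichlet conditions outside $V_a$. They replaced the Dirichlet condition by a potential of height $\alpha$ and gave a rearrangement algorithm that reaches a local minimum of the relaxed energy. Later work has treated consistency \cite{OR}, numerical methods \cite{WO}, and infinite graphs \cite{HKMP}. One question seems not to have been raised: \emph{how close to the global minimum can an efficient algorithm be guaranteed to come?}

We answer this question under the Small-Set Expansion Hypothesis. For two clusters, cutting the graph at the sign change of its second eigenvector loses at most a factor of $2$. We prove that no polynomial-time method has a better constant. For $k$ clusters, we give a spectral algorithm that loses a factor of $(\frac12+o(1))\ln k$, and we prove that this is best possible, including the constant $\frac12$. The relaxed problem has the same asymptotic threshold at the value $\alpha=k\lambda_2$ used in \cite{OWO}. When $\alpha\le\frac12\lambda_2\ln k$, no efficient method improves by more than an additive constant on the ratio achieved by an arbitrary partition. Only the hardness statements depend on the hypothesis.

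Both bounds come from the analogous partitioning problem in Gauss space. The algorithm pulls back a nearly optimal Gaussian partition to the graph. The hard instances are configuration spaces of many indistinguishable particles. A small set that traps particles has an approximately Poisson occupation number, and this yields a very unbalanced partition of low energy. We show that any partition which does not reveal such a set is essentially no better than a Gaussian one. The argument exploits a distinctive feature of the model, namely that the cluster sizes are left free.

\paragraph{Outline.}
Section \ref{sec:model} states the main theorem and relates it to earlier work. The algorithm is analyzed in \S\ref{sec:alg}, and the matching lower bound is proved in \S\ref{sec:hard}. Open questions are collected in \S\ref{sec:disc}.

\section{The approximation problem}\label{sec:model}

Let $V$ be finite, with symmetric weights $w_{xy}\ge0$ and degrees $d_x=\sum_yw_{xy}>0$. Loops are permitted. Fix $r\in[0,1]$ and let $\Delta=D^{-r}(D-W)$, where $D$ and $W$ are the degree and weight matrices. For a scalar or vector function $f$, put
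\[
\|f\|^2=\sum_xd_x^r|f(x)|^2,\qquad
\cE(f)=\langle f,\Delta f\rangle=\sum_{\{x,y\}}w_{xy}|f(x)-f(y)|^2 .
\]
The eigenvalues of $\Delta$ are $0=\lambda_1\le\lambda_2\le\cdots$, and we write $\sigma_k=\lambda_1+\dots+\lambda_k$. For $S\subset V$ and $\alpha>0$, define
\[
\lambda(S)=\inf_{\|\psi\|=1,\ \psi|_{S^c}=0}\cE(\psi),\qquad
\lambda^\alpha(S)=\min_{\|\psi\|=1}\ \cE(\psi)+\alpha\|\chi_{S^c}\psi\|^2 .
\]
Thus $\lambda^\alpha(S)\le\lambda(S)$, $\lambda^\alpha(\emptyset)=\alpha$, and $\lambda(\emptyset)=\infty$. The \emph{energy} of a $k$-partition is $\sum_a\lambda(V_a)$, and its \emph{relaxed energy} is $\sum_a\lambda^\alpha(V_a)$. Their minima are $\Lambda_k^*$ and $\Lambda_k^{\alpha,*}$. The relaxation in \cite{OWO} also admits fractional partitions, but one rearrangement step rounds these without raising the relaxed energy.

An algorithm has \emph{ratio} $\kappa$ if, with probability at least $\frac12$, it returns a partition whose objective value is at most $\kappa$ times the minimum. For fixed $k\ge2$, let $\kappa_k$ be the infimum of the ratios achievable in polynomial time for the energy. Let $\kappa_k(c)$ be the corresponding number for the relaxed energy on connected graphs with $\alpha=c\lambda_2$.

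To state the hypothesis, we identify a regular graph on $n$ vertices with its random walk matrix $P$, which is symmetric and stochastic. The expansion of a nonempty set $T$ is $\Phi(T)=|T|^{-1}\sum_{x\in T,\,y\notin T}P_{xy}$. The problem $\mathrm{SSE}(\eta,\delta)$ is to distinguish two cases:
\begin{itemize}
\item[] \textsc{Yes}: some set $S$ with $|S|=\delta n$ has $\Phi(S)\le\eta$;
\item[] \textsc{No}: every set $S$ with $|S|=\delta n$ has $\Phi(S)\ge1-\eta$.
\end{itemize}
Raghavendra and Steurer \cite{RS} conjectured that for every $\eta>0$ there is a $\delta>0$ for which this problem is NP-hard. By \emph{Hypothesis SSE} we mean that for every $\eta>0$ there is a $\delta>0$ for which it has no randomized polynomial-time algorithm. This follows from their conjecture if $\mathrm{NP}\not\subset\mathrm{BPP}$.

\begin{theorem}\label{thm:main}
Assume Hypothesis SSE. Then
\begin{enumerate}
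\item[(i)] $\kappa_2=2$;
\item[(ii)] $\frac12\ln k\le\kappa_k\le(\frac12+o(1))\ln k$;
\item[(iii)] for every $c>0$,
\[
\min\{c,\tfrac12\ln k\}-\tfrac12\ln2\ \le\ \kappa_k(c)\ \le\ \min\{c,(\tfrac12+o(1))\ln k\}+1 .
\]
\end{enumerate}
Here $o(1)$ depends only on $k$ and tends to zero as $k\to\infty$. The upper bounds hold without the hypothesis.
\end{theorem}

The theorem draws on three lines of work, described next.

\paragraph{An analogous Gaussian problem.}
Let $\gamma$ be standard Gaussian measure on $\R^n$. We use three classical facts, valid in every dimension, about locally Lipschitz functions in $H^1(\gamma)$.
\begin{itemize}
\item[(G1)] If $\|u\|_2=1$, then $\int u^2\ln u^2\,d\gamma\le2\int|\nabla u|^2d\gamma$ \cite{Gross}.
\item[(G2)] Let $0<\rho<1$, and let $U_\rho$ multiply the Hermite component of degree $d$ by $\rho^d$. Then $\|U_\rho u\|_p\le\|u\|_2$ for $p=1+\rho^{-2}$ \cite{Nelson}.
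\item[(G3)] If $\|u_1\|_2=\|u_2\|_2=1$ and $u_1u_2=0$, then $\int(|\nabla u_1|^2+|\nabla u_2|^2)\,d\gamma\ge2$. This is the Gaussian form, due to Beckner, Kenig, and Pipher, of the Friedland--Hayman inequality \cite{FH}; see \cite[\S2.4]{CK}.
\end{itemize}
For $y\in\R^k$ let
\[
\omega(y)=|y|^2-\max_ay_a^2=\min_a\sum_{b\ne a}y_b^2 .
\]
This is the squared distance to the union of the coordinate axes, so
\begin{equation}\label{eq:omega}
|\omega(y)-\omega(y')|\le|y-y'|\,(|y|+|y'|).
\end{equation}
Call $u\colon\R^n\to\R^k$ \emph{admissible} if it is locally Lipschitz, lies in $H^1(\gamma)$, and has $\|u_a\|_2=1$ for each $a$. Taking infima over all $n$ and all admissible $u$, define
\[
\Gamma_k^c=\inf\int\big(|\nabla u|^2+c\,\omega(u)\big)\,d\gamma,\qquad
\Gamma_k=\Gamma_k^\infty=\inf_{\omega(u)=0}\int|\nabla u|^2d\gamma .
\]
These are the relaxed and unrelaxed partition energies of Gauss space. The lower bounds that we prove are $\kappa_k\ge\Gamma_k/(k-1)$ and $\kappa_k(c)\ge\Gamma_k^c/(k-1)$.

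\begin{prop}\label{prop:gauss}
We have $\Gamma_2=2$ and $\Gamma_k^c\ge-\frac k2\ln(\frac1k+e^{-2c})$. Moreover, $\Gamma_k^c\uparrow\Gamma_k$ as $c\to\infty$.
\end{prop}

\begin{proof}
The first claim follows from (G3) and the example $u(z)=\sqrt2(z_+,z_-)$ on $\R$.

For the second, partition $\R^n$ into sets $A_a$ on which $u_a^2$ is a largest squared coordinate. For bounded $g$, Jensen's inequality gives $\int gu_a^2\,d\gamma\le\int u_a^2\ln u_a^2\,d\gamma+\ln\int e^gd\gamma$. With $g=-2c\chi_{A_a^c}$, (G1) yields
\[
\int|\nabla u_a|^2d\gamma+c\int_{A_a^c}u_a^2\,d\gamma\ge-\tfrac12\ln\big(\gamma(A_a)+e^{-2c}\big).
\]
Sum over $a$ and use the convexity of $-\ln$.

The last claim needs care because the dimension is unbounded. Let $\Gamma=\lim_c\Gamma_k^c\le\Gamma_k<\infty$. For each integer $l\ge1$, let $u^l$ come within $1/l$ of the infimum $\Gamma_k^l$, and let $e^l_d$ be the Dirichlet integral of its Hermite component of degree $d$. Along a subsequence, $e_d^l\to e_d$ for every $d$, with $\sum e_d\le\Gamma$. Choose $d_l\to\infty$ so slowly that $\sum_{d\le d_l}|e_d^l-e_d|\to0$, and let $y^l$ be the part of $u^l$ of degree at most $d_l$. Then $\|y^l-u^l\|_2^2\le(\Gamma+1)/d_l\to0$, so $\int\omega(y^l)\,d\gamma\to0$ by \eqref{eq:omega}.

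For fixed $d$, the part of $y^l$ of degree at most $d$ and its gradient are bounded in $L^4$ uniformly in $l$, by (G2) and Minkowski's inequality. The remainder has squared $H^1$ norm at most $2\sum_{d'>d}e_{d'}+o(1)$. Hence
\begin{equation}\label{eq:ui}
\int_{B_l}\big(|y^l|^2+|\nabla y^l|^2\big)d\gamma\to0\quad\text{whenever }\gamma(B_l)\to0 .
\end{equation}
Let $B_l$ be the set where at least two coordinates of $y^l$ exceed $\tau_l$ in absolute value. Its measure is at most $\tau_l^{-2}\int\omega(y^l)\,d\gamma$, which tends to zero if $\tau_l\to0$ slowly enough. Put $z_a=(|y_a^l|-\tau_l)_+$ and $v_a=(z_a-\sum_{b\ne a}z_b)_+$. Then $\omega(v)=0$, $v=z$ outside $B_l$, and $|\nabla v|\le k|\nabla y^l|$ almost everywhere. By \eqref{eq:ui}, $\|v_a\|_2\to1$ and $\limsup\int|\nabla v|^2d\gamma\le\Gamma$. Normalizing the components gives $\Gamma_k\le\Gamma$.
\end{proof}

\paragraph{Higher-order Cheeger inequalities.}
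Lee, Oveis Gharan, and Trevisan \cite{LOT} found $k$ disjoint sets with $\lambda(V_a)=O(k^6)\lambda_k$. Li \cite{Li} recently made the factor polylogarithmic and then proved the optimal inequality for conductance. A bound $\lambda(V_a)\le C(k)\lambda_k$ gives only the ratio $kC(k)$ for our problem, since $\Lambda_k^*$ can be comparable to the single eigenvalue $\lambda_k$. We therefore need a comparison with $\sigma_k$, with exactly $k$ sets and with the sharp constant. The radial embedding and the smooth cutoffs in \S\ref{sec:alg} come from \cite{LOT}, and cells defined by Gaussian projections are used in \cite{LRTV,MMSV}. Letting each localized piece supply one or two sets is an idea of \cite{Li}. The way we use Bessel's inequality for this also occurs in \cite{Robin}.

\paragraph{Hardness of expansion problems.}
The closest hardness result is that of Raghavendra, Steurer, and Tulsiani \cite[Thm.~3.5]{RST}. It separates graphs with $q$ equal parts of expansion about $\eps$ from graphs that expand like Gauss space with correlation $1-\eps/2$. As stated, it gives no gap for $\Lambda_2^*$, because the factor between $\eps$ and $\eps/2$ is all that is available. It also says nothing about very small sets, and a tiny cluster counts as much as a large one in $\Lambda_k^*$. We borrow the use of unordered tuples of vertices from \cite{RS,RST}, but omit the composition with the long code. The analysis adapts the invariance principle of \cite{MOO} to spaces without hypercontractivity. The Poisson and Gaussian limits behind it are classical for symmetric statistics \cite{DM}.

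\section{Relaxation and a spectral algorithm}\label{sec:alg}

The ground states of disjoint sets are orthogonal, so Ky Fan's minimum principle \cite{Fan} gives
\begin{equation}\label{eq:kyfan}
\sigma_k\le\Lambda_k^* .
\end{equation}
In this section we reverse \eqref{eq:kyfan} constructively. As is customary for spectral algorithms, eigenvectors and Gaussian samples are treated as exact.

\begin{theorem}\label{thm:alg}
The sign partition of a second eigenvector orthogonal to the constants has energy at most $2\sigma_2$. For every $\eps>0$ there is a constant $C_\eps$ such that, for every graph and every $1\le k\le|V|$,
\begin{equation}\label{eq:reverse}
\Lambda_k^*\le\big((\tfrac12+\eps)\ln k+C_\eps\big)\,\sigma_k .
\end{equation}
A partition satisfying this bound can be found in randomized time polynomial in $|V|$.
\end{theorem}

The first assertion is classical. It is the case $U=V$ of the following lemma, with the constant function as ground state.

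\begin{lemma}\label{lem:nodal}
If $U\subset V$ has second Dirichlet eigenvalue $\lambda'$, then $U$ contains two disjoint sets $S_1,S_2$ with $\lambda(S_1),\lambda(S_2)\le\lambda'$.
\end{lemma}

\begin{proof}
Let $\varphi\ge0$ be a ground state of $U$, and let $f\perp\varphi$ be an eigenvector for $\lambda'$. Comparing edge by edge gives $\cE(f_\pm)\le\pm\langle f_\pm,\Delta f\rangle=\lambda'\|f_\pm\|^2$. If $f$ takes both signs, use the supports of $f_+$ and $f_-$. Otherwise the supports of $f$ and $\varphi$ are disjoint, and we use those.
\end{proof}

From now on fix $0<\eps\le\frac1{10}$, and let $C_\eps$ denote constants depending only on $\eps$. We begin with a model partition of Gauss space.

\begin{lemma}\label{lem:model}
There are $B\ge1$ and $t_0>0$, depending only on $\eps$, with the following property. Let $t\ge t_0$, $p=\gamma((t,\infty))$, and $N=\lfloor\eps/p\rfloor$. There is a Lipschitz map $\xi\colon\R^N\to\R^N$, with at most one nonzero coordinate at each point, such that
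\[
\int|\xi|^2d\gamma=1,\qquad|\xi|^2\le B,\qquad\int|\nabla\xi|^2d\gamma\le(\tfrac14+3\eps)t^2 .
\]
Moreover, $\xi_a(z)=0$ unless $z_a>t$, and $\xi(z)$ depends only on the numbers $\max\{z_a,t\}$.
\end{lemma}

\begin{proof}
Let $\varphi(y)=e^{y/2}\sin(\sqrt\eps(y-1))$ on $[1,1+\pi/\sqrt\eps]$, extended by zero. Then
\[
\int\varphi'^2e^{-y}dy=(\tfrac14+\eps)\int\varphi^2e^{-y}dy,\qquad\int\varphi^2e^{-y}dy>1 .
\]
Put $\zeta(y)=\min\{1,(1-y)_+\}$ and $y_a=t(z_a-t)$, and define
\[
\xi_a(z)=c_0\,\varphi(y_a)\prod_{b\ne a}\zeta(y_b),
\]
where $c_0$ normalizes $\xi$. The statements about supports and dependence are immediate.

Conditioned on $z_a>t$, the variable $y_a$ has density proportional to $e^{-y-y^2/(2t^2)}$ on $(0,\infty)$, and this density tends to $e^{-y}$. So the Rayleigh quotient of $\varphi(y_a)$ is $(\frac14+\eps+o(1))t^2$. That of each factor $\zeta(y_b)$ is at most $t^2p/(1-p)$. These quotients add, which gives the gradient bound for large $t$. Finally, $c_0^{-2}\ge Np(1-p)^N\ge\eps/2$ for large $t$, so $B=2\eps^{-1}\max\varphi^2$ suffices.
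\end{proof}

Let $F=(\psi_1,\dots,\psi_k)\colon V\to\R^k$ consist of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, so that $\cE(F)=\sigma_k$. Where $F(x)\ne0$, put $u_x=F(x)/|F(x)|$. All sets below consist of such vertices, and all functions are extended by zero. The measure $\nu(x)=d_x^r|F(x)|^2$ satisfies
\begin{equation}\label{eq:iso}
\nu(V)=k,\qquad\sum_x\nu(x)\langle u_x,z\rangle^2=1\quad\text{for every unit vector }z .
\end{equation}
We also have the identity
\begin{equation}\label{eq:polar}
|F(x)-F(y)|^2=\big(|F(x)|-|F(y)|\big)^2+|F(x)||F(y)|\,|u_x-u_y|^2 .
\end{equation}

Set $b=\eps^3/(20B^2)$ and $s=\eps b/50$. Call $x$ \emph{heavy} if $\nu\{y:|u_y-u_x|\le s\}\ge b$. Join two heavy vertices when $|u_x-u_y|\le6s$, and let $K_1,\dots,K_m$ be the resulting components. Write $\varrho_i(x)=\min_{y\in K_i}|u_x-u_y|$ and $\varrho=\min_i\varrho_i$, with $\varrho=\infty$ if $m=0$. Using $\vartheta(y)=\frac\pi2\min\{1,y_+\}$, define
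\[
F_i=F\cos\vartheta(\varrho_i/s-2),\qquad h=|F|\sin\vartheta(\varrho/s-2),
\]
\[
U_i=\{\varrho_i<3s\},\qquad U_i'=\{\varrho_i<2s\},\qquad e_i=(\|F_i\|^2-1)_+ .
\]
The sets $U_i$ are disjoint, $F_i$ is supported in $U_i$, and $h$ vanishes on every $U_i'$. Since $h^2+\sum_i|F_i|^2=|F|^2$, we have
\begin{equation}\label{eq:count}
k-m\le\|h\|^2+\sum_ie_i .
\end{equation}
Each heavy component will provide one cluster. By \eqref{eq:count}, the missing $k-m$ clusters are accounted for by the excesses $e_i$ or by the diffuse part $h$. The next two lemmas treat these possibilities.

\begin{lemma}\label{lem:heavy}
The quantities $\cE(h)$, $\sum_i\cE(F_i)$, and $\sum_i\lambda(U_i')$ are at most $C_\eps\sigma_k$. Each $e_i$ is at most $\eps$. If $e_i>0$, then $U_i$ contains two disjoint sets whose Dirichlet eigenvalues are at most $\cE(F_i)/e_i$.
\end{lemma}

\begin{proof}
Suppose that $\theta(x)\in[0,1]$ is an $L$-Lipschitz function of $u_x$. By \eqref{eq:polar},
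\[
|\theta(x)F(x)-\theta(y)F(y)|\le(1+L)|F(x)-F(y)| .
\]
Our cutoffs have $L=\pi/(2s)$, and each edge meets at most two of the $U_i$. This bounds $\cE(h)$ and $\sum\cE(F_i)$. The same estimate applies to the maps $F\cos\vartheta(\varrho_i/s-1)$. They are supported in $U_i'$ and have squared norm at least $b$, which bounds $\sum\lambda(U_i')$.

By \eqref{eq:iso}, a ball of radius $q\le1$ on the sphere has $\nu$-mass at most $(1-q^2/2)^{-2}\le4$. Fix $z=u_x$ with $x\in K_i$, and suppose that $K_i$ reaches farther than $40s/b$ from $z$. Then $K_i$ meets each shell
\[
10sl\le|u-z|\le10sl+6s,\qquad l=0,1,\dots,\lfloor4/b\rfloor .
\]
This gives more than $4/b$ disjoint balls of radius $s$ and mass at least $b$, all within distance $1$ of $z$, which is impossible. So $U_i$ lies within $40s/b+3s\le\eps$ of $z$, and $\|F_i\|^2\le(1-\eps^2/2)^{-2}\le1+\eps$.

Finally, let $\varphi$ be a unit ground state of $U_i$ and write $F_i=\theta F$. Bessel's inequality gives $\sum_l\langle\theta\psi_l,\varphi\rangle^2\le\|\theta\varphi\|^2\le1$. Hence the coordinates of $F_i$ have total squared norm at least $e_i$ orthogonal to $\varphi$. If $e_i>0$, then $U_i$ has a second Dirichlet eigenvalue, and it is at most $\cE(F_i)/e_i$. Apply Lemma \ref{lem:nodal}.
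\end{proof}

\begin{lemma}\label{lem:light}
Let $j\ge1$ be an integer with $\|h\|^2\ge(1-\eps)j$. In polynomial time and with probability at least $\eps/2$, one can find $j$ disjoint subsets of $\{h>0\}$ whose Dirichlet eigenvalues sum to at most $\big((\frac12+O(\eps))\ln k+C_\eps\big)\sigma_k$.
\end{lemma}

\begin{proof}
Put $\ell=\|h\|^2\ge\frac12$. Choose $t^2=2\frac{1+\eps}{1-\eps}\ln k+C_\eps$, with the constant so large that $t\ge t_0$ and
\begin{equation}\label{eq:t}
\eps^{-2}e^{-s^2t^2/8}\le b,\qquad k\exp\Big(-\frac{t^2}2\,\frac{1-\eps}{1+\eps}\Big)\le b .
\end{equation}
Take $p,N,\xi$ from Lemma \ref{lem:model}, noting that $N\le C_\eps k^2$. Draw independent standard Gaussian vectors $g_1,\dots,g_N\in\R^k$ and set
\[
Z_a(x)=\langle g_a,u_x\rangle,\qquad h_a(x)=h(x)\,\xi_a(Z(x)).
\]
The $h_a$ have disjoint supports. Write $X=\sum_a\cE(h_a)$, $M_a=\|h_a\|^2$, and $Y=\sum_aM_a$. Then $\E Y=\ell$.

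\emph{Energy.} The vectors $Z(x)$ and $Z(y)$ are standard Gaussian with correlation $\rho=\langle u_x,u_y\rangle$. Expanding in Hermite polynomials and using $1-\rho^d\le d(1-\rho)$, we get
\begin{align*}
\E\sum_a\big(h_a(x)-h_a(y)\big)^2&=\big(h(x)-h(y)\big)^2+h(x)h(y)\,\E|\xi(Z(x))-\xi(Z(y))|^2\\
&\le\big(h(x)-h(y)\big)^2+h(x)h(y)|u_x-u_y|^2\int|\nabla\xi|^2d\gamma .
\end{align*}
Since $h\le|F|$, \eqref{eq:polar} gives $\E X\le\cE(h)+(\frac14+3\eps)t^2\sigma_k$.

\emph{Mass.} Considering $Z_a(x)+Z_a(y)$, and using that $e^{v^2/2}\gamma((v,\infty))$ decreases in $v$, we find
\[
\PP\big(Z_a(x)>t,\ Z_a(y)>t\big)\le p\exp\Big(-\frac{t^2}2\,\frac{1-\rho}{1+\rho}\Big).
\]
Fix $x$ with $h(x)>0$, and sum this bound against $\nu(y)$ in three ranges.
\begin{itemize}
\item The vertices with $|u_y-u_x|\le s$ have mass less than $b$, because $x$ is not heavy.
\item The other vertices with $\rho\ge\eps$ have mass at most $\eps^{-2}$ by \eqref{eq:iso}, and satisfy $\frac{1-\rho}{1+\rho}\ge s^2/4$.
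\item The vertices with $\rho<\eps$ have mass at most $k$.
\end{itemize}
By \eqref{eq:t}, the sum is at most $3bp$. So the variables $Q_a=\|h\chi_{\{Z_a>t\}}\|^2$ satisfy $\sum_a\E Q_a^2\le3b\ell$.

Now $M_a\le BQ_a$, and replacing $g_a$ by $0$ changes $Y$ by at most $BQ_a$. Using the Efron--Stein inequality for the variance, we obtain
\[
\E\sum_aM_a^2\le3B^2b\ell,\qquad\operatorname{Var}Y\le3B^2b\ell .
\]

\emph{Selection.} The event $X\le(1+\eps)\E X$ has probability at least $\eps/(1+\eps)$. The events $Y<(1-\eps)\ell$ and $\sum M_a^2>\eps\ell$ have probabilities at most $0.3\eps$ and $0.15\eps^2$. So, with probability at least $\eps/2$, the first event occurs and the other two do not. In that case
\[
\sum_{a:\,M_a\le1/2}M_a\ge(1-3\eps)\ell\ge(1-4\eps)j .
\]
We use an elementary fact about numbers $c_a\ge0$ and weights $p_a\in(0,1]$:
\begin{equation}\label{eq:select}
\text{if }\sum_ap_a\ge j,\text{ then the $j$ smallest $c_a$ sum to at most }\sum_ap_ac_a .
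\end{equation}
Apply it to the indices with $0<M_a\le\frac12$, taking $p_a=M_a/(1-4\eps)$ and $c_a=\cE(h_a)/M_a$. The supports of the selected $h_a$ have total energy at most $\frac{1+\eps}{1-4\eps}\E X$, as required.
\end{proof}

\begin{algorithm}[t]
\caption{Spectral rounding for Dirichlet partitions.}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} A weighted graph, $k$, and $\eps$.
\STATE Compute $F$, $h$, and $F_i,U_i,U_i',e_i$ for $i=1,\dots,m$. Put $j=k-m$.
\IF{$j\le0$}
\STATE Take $U_1',\dots,U_k'$.
\ELSIF{$\sum_ie_i\ge\eps j$}
\STATE Among the indices with $e_i>0$, select the $j$ with the smallest $\cE(F_i)/e_i$.
\STATE Take the two sets of Lemma \ref{lem:heavy} for each selected $i$, and $U_i'$ for every other $i$.
\ELSE
\STATE Take $U_1',\dots,U_m'$ and the $j$ sets of Lemma \ref{lem:light}.
\ENDIF
\STATE Add the unused vertices to arbitrary clusters.
\end{algorithmic}
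\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
We run Algorithm \ref{alg}. Each branch produces $k$ disjoint sets, and enlarging a set does not increase its eigenvalue. The sets $U_i'$ cost at most $C_\eps\sigma_k$ in total.

In the second branch, \eqref{eq:select} with $p_i=e_i/\eps$ shows that the split sets cost at most $2\eps^{-1}\sum\cE(F_i)\le C_\eps\sigma_k$. In the third branch, \eqref{eq:count} gives $\|h\|^2\ge(1-\eps)j$, so Lemma \ref{lem:light} applies. Keeping the best of $O(1/\eps)$ trials and renaming $\eps$ proves the theorem.
\end{proof}

\subsection{The role of $\alpha$}

Inequality \eqref{eq:kyfan} fails for the relaxed energy, but it has the following substitute.

\begin{prop}\label{prop:relaxed}
For every $\alpha>0$ and $k\le|V|$,
\begin{equation}\label{eq:relfan}
\Lambda_k^{\alpha,*}\ge\sum_{i=1}^k\frac{\alpha\lambda_i}{\alpha+\lambda_i}.
\end{equation}
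If $\alpha=c\lambda_2$, every partition has relaxed energy at most $(c+1)\Lambda_k^{\alpha,*}$. If $C$ is the factor in \eqref{eq:reverse}, then the ratio $C+1$ is achievable in polynomial time for every $\alpha$.
\end{prop}

\begin{proof}
A constant test function gives $\lambda^\alpha(S)\le\alpha\|\chi_{S^c}\|^2/\|1\|^2$. So every partition has relaxed energy at most $(k-1)\alpha$, and $\beta=\alpha-\lambda^\alpha(S)$ lies in $(0,\alpha]$ when $S\ne\emptyset$.

For such an $S$, a ground state $\psi$ satisfies $\psi=\alpha(\Delta+\beta)^{-1}f$, where $f=\chi_S\psi\ne0$. Scale so that $\|f\|=1$. Then $\langle f,\psi\rangle=1$, and hence
\[
\beta=\alpha\langle f,\beta(\Delta+\beta)^{-1}f\rangle\le\alpha\langle f,\alpha(\Delta+\alpha)^{-1}f\rangle .
\]
Equivalently, $\lambda^\alpha(S)\ge\langle f,\alpha\Delta(\alpha+\Delta)^{-1}f\rangle$. The functions $f$ of the nonempty clusters are orthonormal, and each empty cluster costs $\alpha$. Ky Fan's principle now gives \eqref{eq:relfan}. When $\alpha=c\lambda_2$, its right side is at least $(k-1)\alpha/(c+1)$, which proves the second claim.

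For the third, let $j\le k$ be the largest index with $C\lambda_j\le\alpha$. Use Theorem \ref{thm:alg} to find $j$ clusters and leave the others empty. The relaxed energy is at most
\[
\sum_{i\le k}\min\{C\lambda_i,\alpha\}\le(C+1)\sum_{i\le k}\frac{\alpha\lambda_i}{\alpha+\lambda_i}.\qedhere
\]
\end{proof}

The rearrangement algorithm of \cite{OWO} never raises the relaxed energy, so it inherits this guarantee when started from the partition just constructed.

\subsection{An isospectral example}\label{sec:cube}

Give $\{0,1\}^R$, $R\ge k$, the product Bernoulli$(p)$ measure $\pi$. Let $w_{xy}$ be $\pi(x)$ times the probability of moving from $x$ to $y$ when a uniformly chosen coordinate is resampled, and take $r=1$. For every $p\in(0,1)$, the operator $R\Delta$ has eigenvalue $j$ with multiplicity $\binom Rj$. Thus $R\sigma_k=k-1$.

For $p=\frac12$, the discrete form of (G1) \cite{Gross} gives $R\lambda(S)\ge\frac12\ln(1/\pi(S))$, and so $R\Lambda_k^*\ge\frac k2\ln k$. The constant $\frac12$ in \eqref{eq:reverse} is therefore sharp. As $p\to0$, the singletons at the origin and at $k-1$ coordinate vectors show that $R\Lambda_k^*\to k-1$. The next section builds graphs in which a partition of this second kind exists but is hard to find.

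\section{Hard instances}\label{sec:hard}

In the following theorem, $c=\infty$ stands for the unrelaxed problem.

\begin{theorem}\label{thm:hard}
Let $k\ge2$, $c\in(0,\infty]$, and $\kappa<\Gamma_k^c/(k-1)$. Suppose that a polynomial-time algorithm has ratio $\kappa$ for the problem with $\alpha=c\lambda_2$ on connected regular weighted graphs. Then there is an $\eta>0$ such that $\mathrm{SSE}(\eta,\delta)$ has a randomized polynomial-time algorithm for every $\delta>0$.
\end{theorem}

On a regular graph the choice of $r$ only rescales the problem. We take $r=0$ and use uniform probability measures for all norms and expectations.

Let $P$ be a symmetric stochastic matrix on a finite set $\Omega$ with uniform measure $\mu$, and let $A,R$ be positive integers. On functions on $\Omega^R$, let $E_j$ average over coordinate $j$, let $D_j=I-E_j$, and let $P_j$ apply $P$ in coordinate $j$. Let $\Pi$ average over all permutations of the coordinates. Define $H$ to be the graph on $\Omega^R$ with weight matrix $W=\sum_jE_j+A\sum_jP_j+A\Pi$. It is connected and regular, and its Laplacian is
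\begin{equation}\label{eq:H}
\Delta=\sum_{j=1}^RD_j+A\sum_{j=1}^R(I-P_j)+A(I-\Pi).
\end{equation}
One may picture $R$ particles, each resampled at rate $1$ and moved by $P$ at the much larger rate $A$.

The first sum in \eqref{eq:H} shows that $\lambda_2\ge1$. If $P$ is disconnected, there is a nonzero $\varphi$ of mean zero with $P\varphi=\varphi$. The eigenvector $\sum_j\varphi(x_j)$ then shows that $\lambda_2=1$.

\subsection{Small sets and partitions}

We first show that small non-expanding sets give partitions of low energy.

\begin{lemma}\label{lem:yes}
Let $S_1,\dots,S_{k-1}\subset\Omega$ be disjoint and nonempty, with $\Phi(S_a)\le\eta$. If their union $S$ has $\mu(S)\le\frac12$, then
\[
\Lambda_k^*(H)\le(1+A\eta)\big(k-1+2kR\mu(S)\big).
\]
\end{lemma}

\begin{proof}
For $a<k$, let $V_a$ consist of the tuples with exactly one coordinate in $S$, that coordinate lying in $S_a$. Let $V_k=(\Omega\setminus S)^R$. These sets are disjoint and invariant under permutations.

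The Rayleigh quotient of $\chi_{V_a}$ is the average rate of leaving $V_a$. A particle uniform on $S_a$ leaves $S_a$ at rate at most $1+A\eta$. Since $\Phi(S)\le\eta$, a particle uniform on $\Omega\setminus S$ enters $S$ at rate at most
\[
\mu(S)+\frac{A\eta\,\mu(S)}{1-\mu(S)}\le2(1+A\eta)\mu(S).
\]
Add these rates and assign the remaining tuples arbitrarily.
\end{proof}

For the converse, call a nonempty set $T\subset\Omega$ a \emph{witness} if $\mu(T)\le A/R$ and $\Phi(T)\le\frac12$.

\begin{prop}\label{prop:decode}
For every $k\ge2$, $0<c<\infty$, and $\eps>0$, there is an integer $A$ such that the following holds for all $R$ and $P$. From any $k$-partition of $H$ with $\sum_a\lambda^c(V_a)\le\Gamma_k^c-\eps$, one can compute a witness. For fixed $R$, this takes polynomial time.
\end{prop}

It is essential that $A$ does not depend on $R$ or $\Omega$. The proof rests on three lemmas, for which we need some terminology.

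A \emph{slice} of a function on $\Omega^R$ is a function on $\Omega$ obtained by freezing all coordinates but one. A function is \emph{clean} if no superlevel set of any of its slices is a witness. In polynomial time we can either verify that a function is clean or find a witness.

Write $\cD(\varphi)=\langle\varphi,(I-P)\varphi\rangle$ for $\varphi\colon\Omega\to\R$. Suppose that $\varphi\ge0$, that $\mu(\varphi>0)\le A/R$, and that no superlevel set of $\varphi$ is a witness. The coarea formula and the Cauchy--Schwarz inequality give the usual Cheeger estimate
\[
\tfrac12\|\varphi\|^2\le\int_0^\infty\cD(\chi_{\{\varphi^2>t\}})\,dt\le\sqrt{2\cD(\varphi)}\,\|\varphi\|.
\]
Therefore
\begin{equation}\label{eq:cheeger}
\|\varphi\|^2\le8\cD(\varphi).
\end{equation}

\subsection{Comparison with Gauss space}

The first lemma rules out ground states concentrated on very small sets. Its proof follows the pattern of the Hellinger criteria for contiguity of measures \cite[Ch.~V]{JS}.

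\begin{lemma}\label{lem:tail}
Let $f\colon\Omega^R\to\R$ be symmetric, with $\|f\|=1$ and $\langle f,\Delta f\rangle\le K$. Suppose that each function $Z_j=\E[f^2\mid x_1,\dots,x_j]$ is clean. Then, for $M>1$,
\[
\E\big[f^2\chi_{\{|f|>M\}}\big]\le\frac{33K}A+\frac{10K+\sqrt{32K}}{\ln M}.
\]
\end{lemma}

\begin{proof}
Let $\PP_f$ be the probability measure with density $f^2$, and let $\E_f$ be its expectation. Given $x_{<j}$ with $Z_{j-1}>0$, define
\[
h_j(y)=\big(Z_j(x_{<j},y)/Z_{j-1}(x_{<j})\big)^{1/2},\qquad v_j=\operatorname{Var}_\mu h_j=1-(\E_\mu h_j)^2 .
\]
Then $h_j^2$ is the conditional density of $x_j$ under $\PP_f$, and $|f(x)|=\prod_jh_j(x_j)$ almost surely. Since $Z_j(x_{<j},y)^{1/2}=\|f(x_{<j},y,\cdot)\|$, the reverse triangle inequality and symmetry give
\begin{equation}\label{eq:hell}
\E_fv_j\le\|D_jf\|^2\le\frac KR,\qquad
\sum_j\E_f\cD(h_j)\le\sum_j\langle f,(I-P_j)f\rangle\le\frac KA .
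\end{equation}

\emph{Large factors.} By symmetry, $h_j^2$ is also the conditional density of $x_R$ given $x_{<j}$. It is therefore a martingale in $j$ under $\PP_f$. The map $q\mapsto(\E_\mu\sqrt q)^2$ is concave, so $v_j$ is a submartingale. Doob's inequality gives
\[
\PP_f\big(\max_jv_j>A/R\big)\le K/A .
\]
If $v_j\le A/R$, then $\mu(h_j>2)\le A/R$ by Chebyshev's inequality. So \eqref{eq:cheeger} applies to $(h_j-2)_+$, and
\[
\PP_f\big(h_j(x_j)>4\mid x_{<j}\big)=\E_\mu\big[h_j^2\chi_{\{h_j>4\}}\big]\le4\|(h_j-2)_+\|^2\le32\cD(h_j).
\]
By \eqref{eq:hell}, some factor $h_j(x_j)$ exceeds $4$ with probability at most $33K/A$.

\emph{Bounded factors.} Put $\zeta_j=\min\{h_j,4\}-1$. Outside the event just estimated, $\ln|f|\le\sum_j\zeta_j(x_j)$. Pointwise,
\[
(h_j^2-1)\zeta_j\le5(h_j-1)^2,\qquad h_j^2\zeta_j^2\le16(h_j-1)^2 .
\]
Also $\E_\mu\zeta_j\le0$ and $\E_\mu(h_j-1)^2=2(1-\E_\mu h_j)\le2v_j$. So, under $\PP_f$ and given $x_{<j}$, the variable $\zeta_j(x_j)$ has mean at most $10v_j$ and second moment at most $32v_j$. Splitting the sum into its conditional means and a martingale yields
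\[
\E_f\Big(\sum_j\zeta_j(x_j)\Big)_+\le10K+\sqrt{32K}.
\]
Markov's inequality finishes the proof.
\end{proof}

Let $T_\rho=\prod_j(E_j+\rho D_j)$ be the noise operator, for $0<\rho<1$. It preserves symmetry, commutes with $\Delta$ and with each $D_j$, and contracts every $L^p$ norm. It acts by $\rho^d$ on the eigenspace of $\sum_jD_j$ with eigenvalue $d$, so
\begin{equation}\label{eq:noise}
\|T_\rho f-f\|^2\le(1-\rho)\sum_j\|D_jf\|^2 .
\end{equation}
The second lemma says that, after smoothing, large jumps carry little energy.

\begin{lemma}\label{lem:jumps}
Let $f$ be symmetric with $|f|\le M$, and let $g=T_\rho f$. Suppose that each $|D_jg|$ is clean, that $\tau>0$, and that $A\ge M^2/((1-\rho)\tau^2)$. Then
\[
\sum_j\big\|(|D_jg|-\tau)_+\big\|^2\le\frac8A\langle g,\Delta g\rangle .
\]
\end{lemma}

\begin{proof}
Let $J$ contain each index other than $j$ independently with probability $1-\rho$, and put $E_J=\prod_{i\in J}E_i$. Then $D_jg$ is $\rho$ times the average of $D_jE_Jf$ over $J$.

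Freeze the coordinates outside $J\cup\{j\}$. As a symmetric function of the remaining ones, $f$ has $|J|+1$ orthogonal first-order components of equal norm, one of which is $D_jE_Jf$. Hence $E_j[(D_jE_Jf)^2]\le M^2/(|J|+1)$. The mean of $1/(|J|+1)$ is at most $1/((1-\rho)R)$, so Jensen's inequality gives the pointwise bound
\[
E_j\big[(D_jg)^2\big]\le\frac{M^2}{(1-\rho)R}\le\frac{\tau^2A}R .
\]
Every slice of $(|D_jg|-\tau)_+$ in direction $j$ is therefore supported on a set of measure at most $A/R$. Apply \eqref{eq:cheeger} to these slices and average. This gives $\|(|D_jg|-\tau)_+\|^2\le8\langle g,(I-P_j)g\rangle$, and we sum over $j$.
\end{proof}

The third lemma transfers a function with small jumps to Gauss space. It uses the replacement method of \cite{MOO}, with hypercontractivity applied only to the Gaussian variables. This makes the constants independent of $\Omega$.

\begin{lemma}\label{lem:inv}
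Let $2^{-1/2}\le\rho<1$ and $p=1+\rho^{-2}$. For every $g\colon\Omega^R\to\R^k$ there is a polynomial map $u\colon\R^n\to\R^k$, for some $n$, with
\[
\|u_a\|_{L^2(\gamma)}=\|T_\rho g_a\|,\qquad\int|\nabla u|^2d\gamma\le\sum_j\|D_jg\|^2 ,
\]
such that, for all $\Psi\in C_c^3(\R^k)$ and $\tau>0$,
\[
\Big|\int\Psi(u)\,d\gamma-\E\Psi(T_\rho g)\Big|\le C_\Psi\sum_{j,a}\Big(\tau^{p-2}\|D_jg_a\|^2+\big\|(|D_jg_a|-\tau)_+\big\|^2\Big).
\]
The constant $C_\Psi$ depends only on $\Psi$.
\end{lemma}

\begin{proof}
Take an orthonormal basis $\varphi_0=1,\varphi_1,\varphi_2,\dots$ of $L^2(\mu)$, and expand functions on $\Omega^R$ in the product basis. Let $I_i$ replace $\varphi_m(x_l)$ by an independent standard Gaussian $z_{l,m}$, for all $l\le i$ and $m\ge1$. Each $I_i$ is a linear $L^2$ isometry.

Set $q=T_\rho g$ and $u=I_Rq$. A basis function with $d$ nonconstant factors becomes a Hermite polynomial of degree $d$. Thus $\int|\nabla u|^2d\gamma=\sum_j\|D_jq\|^2$, and the first two assertions follow.

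We next show that, for every scalar $f$ and every $i$,
\begin{equation}\label{eq:hybrid}
\|I_iT_\rho f\|_p\le\|f\|_p .
\end{equation}
Let $f'$ be the result of applying the noise only in the coordinates after $i$. For fixed $x_{>i}$ we have $I_iT_\rho f=U_\rho I_if'$. By (G2),
\[
\E_z|I_iT_\rho f|^p\le\big(\E_{x_{\le i}}f'^2\big)^{p/2}\le\E_{x_{\le i}}|f'|^p .
\]
Averaging over $x_{>i}$ gives \eqref{eq:hybrid}.

For $i\in\{j-1,j\}$, write $I_iq=I_jE_jq+I_iD_jq$. The first term does not involve the $j$th block of variables. Given the other blocks, the two possible second terms have mean zero and the same covariance matrix. So the terms of order at most two in the Taylor expansion of $\Psi$ about $I_jE_jq$ have equal expectations.

Since $2<p\le3$, the Taylor remainder for an increment $y$ is at most a constant times $\sum_a\min\{y_a^2,|y_a|^p\}$. Split $D_jg_a=f_1+f_2$, where $f_1$ is the truncation of $D_jg_a$ to $[-\tau,\tau]$. Then $I_iD_jq_a=I_iT_\rho f_1+I_iT_\rho f_2$. The inequality $\min\{(v+v')^2,|v+v'|^p\}\le8(|v|^p+v'^2)$ and \eqref{eq:hybrid} give
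\begin{align*}
\E\min\big\{|I_iD_jq_a|^2,|I_iD_jq_a|^p\big\}&\le8\big(\|f_1\|_p^p+\|f_2\|^2\big)\\
&\le8\Big(\tau^{p-2}\|D_jg_a\|^2+\big\|(|D_jg_a|-\tau)_+\big\|^2\Big).
\end{align*}
Summing over $a$ and telescoping over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:decode}]
Put $K=\Gamma_k^c$, and let $\psi_a$ be a unit ground state of $\Delta+c\chi_{V_a^c}$. Since $\sum_a\chi_{V_a^c}\psi_a^2\ge\omega(\psi)$, the map $\psi=(\psi_1,\dots,\psi_k)$ satisfies
\begin{equation}\label{eq:start}
\langle\psi,\Delta\psi\rangle+c\,\E\omega(\psi)\le K-\eps .
\end{equation}
Only \eqref{eq:start} and $\|\psi_a\|=1$ will be used. Rational unit vectors close to the $\psi_a$ therefore serve equally well, after halving $\eps$.

Let $\theta<\frac1{10}$ be small in terms of $k,c,\eps$. We choose $M$, $\rho$, $\Psi$, $\tau$, and finally $A$, in this order and independently of $R$ and $P$. Let $f=\Pi\psi$, let $\bar f$ be its coordinatewise truncation to $[-M,M]$, and put $g=T_\rho\bar f$ and $q=T_\rho g$. None of these operations increases the quadratic form of $\Delta$. The algorithm searches the slices of
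\[
\E[f_a^2\mid x_1,\dots,x_j]\qquad\text{and}\qquad|D_jg_a|
\]
for a witness, for all $a$ and $j$. Suppose that all these functions are clean. We derive a contradiction.

By \eqref{eq:H}, $\|f-\psi\|^2\le K/A\le\theta^2$ for large $A$. Each $f_a/\|f_a\|$ then satisfies Lemma \ref{lem:tail} with $2K$ in place of $K$. Hence $\|\bar f-f\|\le\theta$ once $M$ and $A$ are large. Choose a rational $\rho\in[2^{-1/2},1)$ with $(1-\rho^2)K\le\theta^2$. As $q=T_{\rho^2}\bar f$, \eqref{eq:noise} gives $\|q-\bar f\|\le\theta$. Altogether,
\begin{equation}\label{eq:close}
\|q-\psi\|\le3\theta .
\end{equation}

Choose $\Psi\in C_c^3(\R^k)$ with $\Psi(y)\le\max_ay_a^2$ everywhere and $\Psi(y)\ge\max_ay_a^2-\theta$ on $[-M,M]^k$. Let $u$ be the map given by Lemma \ref{lem:inv}. By Lemma \ref{lem:jumps}, taking $\tau$ small and then $A$ large,
\[
\Big|\int\Psi(u)\,d\gamma-\E\Psi(q)\Big|\le C_\Psi\Big(\tau^{p-2}K+\frac{8K}A\Big)\le\theta .
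\]
The map $q$ takes values in $[-M,M]^k$ and has the same norm as $u$. Using \eqref{eq:omega} and \eqref{eq:close}, we obtain
\[
\int\omega(u)\,d\gamma\le\|q\|^2-\int\Psi(u)\,d\gamma\le\E\omega(q)+2\theta\le\E\omega(\psi)+8\sqrt k\,\theta .
\]
Furthermore, $\int|\nabla u|^2d\gamma\le\langle\psi,\Delta\psi\rangle$ and $\|u_a\|\ge1-3\theta$. Normalizing the components of $u$ multiplies $|\nabla u|^2$ and $\omega(u)$ by at most $(1-3\theta)^{-2}$, and it produces an admissible map. The definition of $K=\Gamma_k^c$ and \eqref{eq:start} now give
\[
(1-3\theta)^2K\le K-\eps+8c\sqrt k\,\theta .
\]
This is false for small $\theta$.
\end{proof}

\subsection{The reduction}

A witness may be far smaller than the sets appearing in $\mathrm{SSE}(\eta,\delta)$. We handle this by the standard device of removing it and repeating.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
If $c=\infty$, use Proposition \ref{prop:gauss} to replace it by a finite value with $\kappa(k-1)<\Gamma_k^c$. In either case, on a regular graph with $\lambda_2=1$, the assumed algorithm returns a partition with $\sum_a\lambda^c(V_a)\le\kappa\Lambda_k^*$. Choose $\eps>0$ and $0<\beta<\frac14$ with
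\[
\kappa(1+\beta)(k-1+8k\beta)\le\Gamma_k^c-\eps .
\]
Take $A$ from Proposition \ref{prop:decode}, and set $Q=1+kA/\beta$ and $\eta=1/(8Q)$. Then $2A\eta\le\beta$.

Consider an instance $P^0$ of $\mathrm{SSE}(\eta,\delta)$ on a set $X$ of size $n$. We may assume that $n$ is large and that $\delta n\ge2$ is an integer. A random set of size $\delta n$ has expected expansion at most $(1-\delta)n/(n-1)$, so there are no large \textsc{No} instances if $\delta>2\eta$. Assume therefore that $\delta\le2\eta\le\beta$, and put $R=\lceil\beta/\delta\rceil$.

Start with $U=\emptyset$, and repeat the following while $|U|<\delta n/2$.
\begin{enumerate}
\item Restrict $P^0$ to $X\setminus U$, turning the moves into $U$ into loops. Let $(\Omega,P)$ consist of $k$ disjoint copies of the result.
\item Build $H$, which has $\lambda_2=1$. Run the assumed algorithm on $H$, followed by the search of Proposition \ref{prop:decode}. If $O(\log n)$ trials produce no witness, answer \textsc{No}.
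\item The witness meets one of the copies in a nonempty set $T$ of expansion at most $\frac12$. Add $T$ to $U$.
\end{enumerate}
If the loop ends, answer \textsc{Yes}. There are at most $n$ rounds and $R$ is constant, so the running time is polynomial.

Suppose that $P^0$ is a \textsc{Yes} instance with set $S$. In every round $|S\setminus U|\ge|S|/2$, and the boundary of $S\setminus U$ in the restricted graph is part of the original boundary of $S$. So $S\setminus U$ has expansion at most $2\eta$. The union of $k-1$ of its copies has measure at most $2\delta$, and $2\delta R\le4\beta$. By Lemma \ref{lem:yes},
\[
\Lambda_k^*(H)\le(1+\beta)(k-1+8k\beta).
\]
Proposition \ref{prop:decode} therefore applies in every round, and we answer \textsc{Yes} with high probability.

Conversely, suppose that we answer \textsc{Yes}. Each added set has $|T|\le knA/R\le kA\delta n/\beta$, so at the end $\delta n/2\le|U|\le Q\delta n$. Adding $T$ increases the boundary weight of $U$ by at most $|T|/2$. Hence the internal weight $\sum_{x,y\in U}P^0_{xy}$ is at least $|U|/2$.

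If $|U|\le\delta n$, any superset of size $\delta n$ has internal weight at least $\delta n/4$. Otherwise, a random subset of $U$ of size $\delta n$ has expected internal weight at least
\[
\frac{|U|}2\cdot\frac{\delta n(\delta n-1)}{|U|^2}\ge\frac{\delta n}{4Q}.
\]
In both cases some set of size $\delta n$ has expansion at most $1-2\eta$. So $P^0$ is not a \textsc{No} instance.
\end{proof}

\begin{remark}
The loops of $H$ can be avoided by passing to its bipartite double cover. The Laplacian of the cover equals \eqref{eq:H} on functions even under the exchange of the two sheets, and it is at least $A$ on odd functions. The proof is unchanged, except that $f$ is now the projection of $\psi$ onto the even symmetric functions.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds follow from \eqref{eq:kyfan}, Theorem \ref{thm:alg}, and Proposition \ref{prop:relaxed}. Under Hypothesis SSE, Theorem \ref{thm:hard} gives $\kappa_k\ge\Gamma_k/(k-1)$ and $\kappa_k(c)\ge\Gamma_k^c/(k-1)$. By Proposition \ref{prop:gauss}, we have $\Gamma_2=2$, $\Gamma_k\ge\frac k2\ln k$, and $\Gamma_k^c/k\ge\min\{c,\frac12\ln k\}-\frac12\ln2$.
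\end{proof}

\section{Discussion and further directions}\label{sec:disc}

Under Hypothesis SSE, rounding the first $k$ eigenvectors is an optimal worst-case method for Dirichlet partitioning, exactly for $k=2$ and to leading order for large $k$. In particular, no efficient initialization followed by polynomially many rearrangement steps can beat these thresholds. This does not conflict with the good performance on data reported in \cite{OWO}. The hard graphs are high-dimensional, and the good partitions hidden in them have one very large cluster.

Our results leave the exact value of $\kappa_k$ open for each fixed $k\ge3$. It is natural to ask whether $\kappa_k=\Gamma_k/(k-1)$ always. Three planar sectors of angle $2\pi/3$ give $\Gamma_3/2\le\frac94$, whereas $\Lambda_3^*/\sigma_3\to\frac{27}8$ on long cycles. A positive answer would therefore need a stronger lower bound on the optimum than $\sigma_k$.

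Finally, the reduction uses the partition that the algorithm returns. We have not shown that estimating the number $\Lambda_k^*$ alone is equally hard. We also do not know whether Hypothesis SSE can be replaced by $\mathrm{NP}\not\subset\mathrm{BPP}$.

\end{document}
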